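# Optimizing Delay Tail Exponents in FIFO Master-Worker Clusters with Redundancy and Relaunch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Redundant tasks protect a job from stragglers, but they occupy slots that later jobs need. We resolve this tradeoff for the tail exponents of waiting time and slowdown in a FIFO Master-Worker cluster of any size. Arrivals are Poisson, job sizes and straggling factors are Pareto with indices $\beta,\alpha>1$, and finitely many critical arrival rates are excluded. For stable policies that set redundancy by a threshold on job demand, we show that the waiting time exponent is the value of a knapsack problem. When $\alpha>\beta$ we also find the exact asymptotic constant. We then optimize over all history-dependent policies. With redundancy alone and $\alpha\ge\beta$, we determine the best exponents of waiting time and of slowdown. When repeated relaunch is also allowed, we determine both for all $\alpha,\beta>1$. In both settings, the best waiting time exponent is attained by giving redundancy only to small jobs. At a fixed offered load below one, the best slowdown exponent grows linearly with the cluster size if relaunch is allowed, and stays bounded if it is not.

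## I. Introduction

A distributed job is often held up by a few tasks that run far longer than the rest. Clusters fight these *stragglers* by launching redundant tasks or by relaunching slow ones. Either remedy changes how many slots a job holds and for how long, so it also affects every job queued behind.

Aktaş and Soljanin [1] asked when, for which jobs, and how much redundancy a Master-Worker cluster should use. Their reinforcement learning agent gave redundancy to small jobs and withheld it from large ones, even at low load. From this they built the threshold policy Redundant-small, tuned it with an $M/G/c$ approximation, and compared it with relaunch. They left open whether any such rule is optimal. They also noted that their approximation fails when job sizes have infinite variance.

Heavy tails are much better understood when each job needs one server. Work of Whitt [3], Scheller-Wolf and Vesilo [4], and Foss and Korshunov [5] shows that a long wait in the $GI/GI/c$ queue needs enough large jobs to overload the remaining servers. Exact asymptotics are known for two servers [6], where the critical load behaves differently [7]. Knapsack exponents appear in fluid queues with heavy-tailed sources [8], [9]. Tails have also been studied for redundancy with separate server queues [10], and for schedulers that reorder single-server jobs [11].

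When jobs take several slots at once, head-of-line blocking wastes slots, and even the throughput has no known general formula. The delay analyses in [12], [13] assume exponential or phase-type durations. For general durations, Baccelli et al. [14] characterize stability and give sufficient conditions for finite moments. To our knowledge, the order of the waiting time tail under heavy-tailed durations was not known, even without redundancy.

Our results are stated in terms of $h$, the number of slots whose loss would overload the cluster. They assume a stable, noncritical arrival rate, as defined in Sec. II.

We first bound the waiting time tail from both sides when a job's tasks hold their slots for arbitrarily dependent times, bounded below and with a finite moment of order above one (Theorem 1). This gives a necessary and sufficient condition for each moment to be finite. In the Pareto model it gives the knapsack exponent (Corollary 1), which we refine to exact asymptotics for $\alpha>\beta$ (Theorem 2).

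We then prove a converse for all policies that keep the FIFO order (Theorem 3), and construct policies that meet it. If jobs have at most $k_{\max}$ tasks, the best waiting time exponent is
$$(\beta-1)\lceil h/k_{\max}\rceil ,$$
with $h$ computed from the best achievable throughput. This holds for redundancy alone when $\alpha\ge\beta$ (Theorem 4), and for redundancy with relaunch for all $\alpha,\beta>1$ (Theorem 5). Finally, we show that in a large cluster no amount of redundancy can match the slowdown tail that relaunch makes possible (Corollary 2).

## II. System Model

**Cluster and job arrivals:** We use the model of [1] with unit resource requests, and treat the cluster as $c$ interchangeable slots, initially empty. Jobs $1,2,\dots$ arrive at the points $a_j$ of a Poisson process of rate $\lambda$. Each job independently draws a number of tasks $k$ and a size $b$. The law of $k$ is arbitrary, with largest value $k_{\max}\le c$. The size is independent of $k$, and $\Pr\{b>x\}=x^{-\beta}$ for $x\ge1$.

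**Runtime variability:** As in [1], [2], each run of a task takes time $bS$. The factor $S$ is drawn afresh for each run, with $\Pr\{S>x\}=x^{-\alpha}$ for $x\ge1$. Throughout, $\alpha,\beta>1$.

**Scheduling:** Jobs start in arrival order, at times $\tau_1\le\tau_2\le\cdots$. A job takes $n\ge k$ free slots at once. We call $n$ its *width*, and $n-k$ of its tasks are MDS parity tasks. A slot is released when its task finishes, or when any $k$ tasks of the job have finished. A *relaunch* restarts a task in its slot with a fresh factor.

A *policy* chooses widths, start times and relaunches, and eventually starts every job. It may use randomization and everything observed so far, including $(k,b)$ for all waiting jobs. It does not see the factors in advance. A policy is *static* if a job's width and relaunch timers depend only on its own $(k,b)$, and the head of the queue starts as soon as it fits.

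Let $D_1\ge\dots\ge D_c$ be the times for which a job holds its slots, padded with zeros. A superscript gives the job's index. The job's latency is $D_1$, and its $\mathrm{Cost}$ is $\sum_r D_r$. Every nonzero holding time is at least $b\ge1$. Since $c+1$ jobs cannot run together,
$$\tau_{i+c}\ge\tau_i+1. \tag{1}$$

**Performance:** Job $j$ has waiting time $W_j=\tau_j-a_j$ and slowdown $Y_j=(W_j+D^j_1)/b_j$. We write
$$\Pr\{W>x\}=\limsup_{N\to\infty}\frac1N\sum_{j\le N}\Pr\{W_j>x\}.$$
The *tail exponent* of $W$ is $\liminf_{x\to\infty}-\ln\Pr\{W>x\}/\ln x$. The same definitions apply to $Y$.

**Notation and tools:** We write $f\asymp g$ if $f/g$ is eventually bounded above and below by positive constants.

Fix the arrival times and holding times. A *schedule* is a nondecreasing sequence $\tau'_j\ge a_j$ such that job $j$ fits at time $\tau'_j$ beside the running tasks of earlier jobs. The *greedy* schedule starts the head of the queue as soon as it fits. The following monotonicity is known for equal holding times [14].

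**Lemma 1.** *The greedy schedule starts every job no later than any other schedule does.*

*Proof.* Suppose $\tau_i\le\tau'_i$ for all $i<j$. At time $\tau'_j$, all these jobs have started in both schedules. Any of their tasks still running in the greedy schedule is also running in the other. Thus job $j$ fits in the greedy schedule by time $\tau'_j$. ∎

In particular, deleting jobs or adding slots delays no job. With i.i.d. holding vectors, $W_j$ therefore increases stochastically in $j$, and $\Pr\{W>x\}=\lim_j\Pr\{W_j>x\}$ is the stationary tail.

Let $T_N$ be the *saturated makespan* on $c'$ slots: the time the greedy schedule needs to finish $N$ jobs that are all present at time 0. By Lemma 1 it is subadditive. Let $n_*$ be the largest width that has positive probability. For $c'\ge n_*$, Kingman's theorem [17] gives $T_N/N\to1/\mu(c')$ almost surely and in mean, for a constant $\mu(c')$. For $c'<n_*$, put $\mu(c')=0$.

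We call $\lambda$ *stable* if $\lambda<\mu(c)$, and *noncritical* if $\lambda\ne\mu(c')$ for all $c'\le c$. Define
$$h=\min\{w\ge0:\mu(c-w)<\lambda\},\qquad c_0=c-h+1. \tag{2}$$
For stable noncritical $\lambda$, we have $\mu(c-h)<\lambda<\mu(c_0)$ and $n_*\le c_0\le c$.

In saturation, between $c'-n_*+1$ and $c'$ slots are busy until the last job starts. Hence $c'-n_*+1\le\mu(c')\,\mathbb E[\mathrm{Cost}]\le c'$. With $s=c-\lambda\mathbb E[\mathrm{Cost}]$ denoting the spare capacity, it follows that
$$s-n_*+1<h\le s+1. \tag{3}$$

## III. How long waits arise

A long wait should require $h$ slots to be held for a long time. One job can supply $r$ of them if its $D_r$ is large. This suggests comparing the tail with
$$\Psi(x)=\max_{r_1+\dots+r_\ell=h}\ \prod_{i=1}^{\ell}\mathbb E\big[(D_{r_i}-x)^+\big], \tag{4}$$
where the maximum is over partitions of $h$ into positive integers.

**Two-mode schedules:** The following construction gives all our upper bounds. It adapts the batching argument of Baccelli and Foss [15], [16]. Their batches wait for the whole system to empty, whereas ours wait only for $c_0$ free slots.

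Divide the jobs into consecutive blocks of $q$. A block is *heavy* if all its jobs have arrived when the last job of the previous block starts. Otherwise it is *light*, and the first block is light.

Jobs of a light block start greedily. A heavy block *opens* as soon as the previous block has fully started and $c_0$ slots are free. None of its jobs starts before then. We require the following.

(a) No width exceeds $c_0$. For some constant $t_0$, the remaining jobs of a heavy block start greedily from $t_0$ time units after it opens.

(b) A heavy block $i$ finishes within time $Z_i$ of opening. The $Z_i$ are defined for all blocks, are i.i.d., and are independent of the arrival times. They satisfy $\mathbb E[Z]<q/\lambda$ and $\mathbb E[Z^{1+\delta}]<\infty$ for some $\delta\in(0,1]$.

(c) We have $D^j_r\le\hat D^j_r$, where the vectors $\hat D^j$ are i.i.d. and nonincreasing in $r$.

Let $\hat\Psi$ be (4) computed from $\hat D$. Let $H_j$ be the number of consecutive heavy blocks just before the block of job $j$. With $j_0=j-(N+2)q$, define
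$$\Lambda_j(N,y)=\#\Big\{(i,r):\ i<j,\ \hat D^i_r>\max\big(y,\lfloor (j_0-i)/c\rfloor\big)\Big\}.$$
By (1), this count includes every task of a job before $j$ that lasts longer than $y$ and runs at or after time $\tau_{j_0}$. (Take $\tau_{j_0}=0$ if $j_0\le0$.)

**Lemma 2.** *Fix $p,\kappa>0$. For every small enough $\varepsilon>0$, the following hold uniformly in $j$ as $N\to\infty$.*

*(i) $\Pr\{\Lambda_j(N,\varepsilon N)\ge h\}=O(\hat\Psi(\varepsilon N/2))$.*

*(ii) Outside an event of probability $O(N^{-p})$, if $H_j\le N$ and $\Lambda_j(N,\varepsilon N)<h$, then $W_j\le\kappa N$ and $H_j\le N/2$.*

*(iii) $\Pr\{H_j>N\text{ or }W_j>\kappa N\}=O\big(N^{-p}+\sum_{i\ge0}\hat\Psi(2^{i-1}\varepsilon N)\big)$.*

*Proof.* Put $y=\varepsilon N$.

(i) If $\Lambda_j\ge h$, then for some partition of $h$ there are distinct jobs contributing at least $r_1,\dots,r_\ell$ pairs. By independence, the probability of this is at most
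$$\prod_{v=1}^{\ell}\ \sum_{i<j}\Pr\Big\{\hat D_{r_v}>\max\big(y,\lfloor (j_0-i)/c\rfloor\big)\Big\}. \tag{5}$$
The sum for a part $r$ is at most
$$(N+2)q\Pr\{\hat D_r>y\}+c\,\mathbb E[\hat D_r+1;\ \hat D_r>y]=O\big(\mathbb E[(\hat D_r-y/2)^+]\big).$$
There are finitely many partitions, so (i) follows.

(ii) Let job $j$ lie in block $J$. Let $R_i$ be the last arrival time in block $i$, with $R_0=0$. Put $A_i=R_i-R_{i-1}$ and $y'=t_0+(q+1)y$.

Assume $H_j\le N$ and $\Lambda_j<h$. Between $\tau_{j_0}$ and $\tau_j$, whenever no job has started for $y$ time units, at most $h-1$ slots are busy. So $c_0$ slots are then free, and any job fits. If $J=1$, this already gives $W_j\le qy$.

Otherwise block $i_0=J-1-H_j$ is light, so its predecessors have all started by time $R_{i_0}$. Block $i_0$ has therefore fully started by $R_{i_0}+qy$, and a heavy successor opens by $R_{i_0}+y'$.

Within $\min(Z_i,y')$ of opening, a heavy block $i$ has fully started, and a heavy successor has opened. The bound $Z_i$ comes from (b), and the bound $y'$ comes from (a) and the observation above. Block $J-1$ has thus fully started by time $R_{J-1}+y'+\Xi$, where
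$$\Xi=\sum_{i=J-H_j}^{J-1}\big(\min(Z_i,y')-A_i\big).$$
That time cannot precede $R_{J-1}$. Job $j$ starts within $y'$ of the later of that time and $a_j\ge R_{J-1}$. Hence
$$\Xi\ge-y',\qquad W_j\le2y'+\Xi^+. \tag{6}$$

We bound $\Xi$ by the truncation method of Fuk and Nagaev [18]. Put
$$2\eta=q/\lambda-\mathbb E[Z],\qquad X_i=\min(Z_i,y')-A_i+\eta,\qquad \theta=\frac{\delta\ln N}{2y'}.$$
For $u\ge0$ we have $e^u\le1+u+u^{1+\delta}e^u$ and $e^{-u}\le1-u+u^2$. Thus, for large $N$,
$$\ln\mathbb E[e^{\theta X_i}]\le\theta\big(-\eta+\theta^\delta N^{\delta/2}\,\mathbb E[Z^{1+\delta}]+\theta\,\mathbb E[A_1^2]\big)\le0.$$

Let $\kappa'=\min(\kappa/2,\eta/4)$. Apply the maximal inequality for nonnegative supermartingales to the sums $X_{J-1}+\dots+X_{J-u}$. All of them are at most $\kappa'N$, except with probability
$$e^{-\theta\kappa'N}\le N^{-\delta\kappa'/(4(q+1)\varepsilon)}.$$
This is at most $N^{-p}$ for small $\varepsilon$. Outside that event, $\Xi\le\kappa'N-\eta H_j$. For small $\varepsilon$, (6) now gives both conclusions.

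(iii) Apply (i) and (ii) at each scale $2^iN$, $i\ge0$. If $H_j>N$, then $H_j\in(2^{i-1}N,2^iN]$ for some $i\ge1$. ∎

**The order of the tail:** The next theorem does not use the Pareto assumptions. Equal nonzero holding times give the usual multiserver-job queue.

**Theorem 1.** *Let the holding vectors be i.i.d. and independent of the Poisson arrivals. Assume that $D_1\ge1$, that all nonzero entries are at least 1, and that $\mathbb E[D_1^{1+\delta}]<\infty$ for some $\delta>0$. Let the schedule be greedy and $\lambda$ be stable and noncritical. For every $p>0$ there is a constant $K$ such that, for all large $x$,*
$$K^{-1}\Psi(Kx)\ \le\ \Pr\{W>x\}\ \le\ K\sum_{i\ge0}\Psi(2^ix/K)+Kx^{-p}.$$
*Consequently, $\mathbb E[W^p]<\infty$ if and only if $\int_1^\infty x^{p-1}\Psi(x)\,dx<\infty$.*

*Proof.* For the upper bound, take the two-mode schedule with $t_0=0$ and $\hat D=D$. Let $Z_i$ be the saturated makespan of block $i$ on $c_0$ slots. By the induction in Lemma 1, a heavy block finishes within $Z_i$ of opening. Since $\mu(c_0)>\lambda$, we have $\mathbb E[Z]<q/\lambda$ for large $q$. Also, $Z$ is at most a sum of $q$ latencies, so (b) holds. The greedy schedule is no later than this schedule, and Lemma 2(iii) gives the bound.

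For the lower bound, choose $1/\lambda<t_1<t_2<1/\mu(c-h)$, where $1/0=\infty$. Put $N=\lceil x/(t_2-t_1)\rceil$. Fix a partition $r_1,\dots,r_\ell$ of $h$, and consider three independent events.

- $E_1$: $a_j-a_{j-u}\le t_1u$ for all $N\le u<j$.
- $E_2$: in saturation on $c-h$ slots, jobs $j-N,\dots,j-1$ would not all start by time $t_2N$.
- $E_3$: for each $i\le\ell$, some $u\in(N,j)$ with $u\equiv i\pmod\ell$ has $D^{j-u}_{r_i}>t_2u$.

Suppose all three occur and $W_j\le x$. The $h$ tasks supplied by $E_3$ start no later than job $j-N$, and end after $a_j+x$. Jobs $j-N,\dots,j-1$ thus start on at most $c-h$ slots, within an interval of length at most $t_2N$. By Lemma 1 this contradicts $E_2$.

The probabilities of $E_1$ and $E_2$ tend to 1 as $x\to\infty$. For $E_2$ we use that the largest of $N$ latencies is $o(N)$. The $\ell$ conditions in $E_3$ are independent. In the limit $j\to\infty$, the $i$th has probability at least
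$$1-\exp\Big(-\frac{\mathbb E[(D_{r_i}-t_2(N+\ell))^+]}{t_2\ell}\Big).$$
Multiplying these proves the lower bound.

The moment criterion follows by integrating both bounds, with $p+1$ in place of $p$ in the error term. ∎

**Threshold policies:** Call a job *small* if its demand $kb$ is at most $d<\infty$, and *large* otherwise. Its *type* is $k$ together with this label. A *threshold policy* is a static policy without relaunch in which the width depends only on the type. Redundant-none, Redundant-small and Redundant-all of [1] are examples. Let $n_\infty$ be the largest width given to large jobs.

Consider a type of width $n\ge r$. Its $D_r$ is $b$ times the $t$-th largest of $n$ factors, where $t=\max(r,n-k+1)$. That order statistic has tail $\asymp x^{-t\alpha}$. So $D_r$ has tail index $t\alpha$ for a small type and $\min(\beta,t\alpha)$ for a large type. The latter tail has an extra factor $\ln x$ when $\beta=t\alpha$.

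Let $\gamma_r$ be the least of these indices over types of positive probability and width at least $r$. Put $\gamma_r=\infty$ if there is no such type.

**Corollary 1.** *For a threshold policy with stable noncritical $\lambda$,*
$$\Pr\{W>x\}\asymp x^{-\Gamma}(\ln x)^a,\qquad \Gamma=\min_{r_1+\dots+r_\ell=h}\ \sum_{i=1}^\ell(\gamma_{r_i}-1).$$
*Here $a\ge0$ is an integer, and $a=0$ unless $\beta/\alpha$ is an integer. Thus $\mathbb E[W^p]<\infty$ exactly when $p<\Gamma$. If $\alpha\ge\beta$, then*
$$\Gamma=(\beta-1)\lceil h/n_\infty\rceil. \tag{7}$$

*Proof.* The tails above give $\Psi(x)\asymp x^{-\Gamma}(\ln x)^a$. Apply Theorem 1 with $p>\Gamma$. If $\alpha\ge\beta$, then $\gamma_r=\beta$ for $r\le n_\infty$. For $r>n_\infty$,
$$\gamma_r-1\ge r\alpha-1>(\beta-1)\lceil r/n_\infty\rceil. \tag{8}$$
An optimal partition therefore uses as few parts of size at most $n_\infty$ as possible. ∎

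For example, take $c=2000$, $k_{\max}=10$, $\alpha=3$ and $\beta=1.07$, and let redundancy double a job's width. Suppose the load including redundancy is $0.9$ and the arrival rate is noncritical. Then (3) gives $182\le h\le201$. Redundant-all has $\Gamma\le0.77$, so its mean wait is infinite. Redundant-small at the same load has $\Gamma\ge1.33$, so its mean wait is finite. The two-moment approximation is infinite for both.

The ranking can reverse when $\alpha<\beta$. Take $k=1$, $\alpha=1.4$ and $\beta=3$. Duplicating only small jobs gives $\Gamma=0.4h$, while duplicating every job gives $\Gamma=1.8\lceil h/2\rceil$, each with its own $h$.

**The exact constant:** Let $\alpha>\beta$ and $\ell=\lceil h/n_\infty\rceil$. Let $\Theta$ be the vector $D/b$ of a job whose $k$ is drawn from its original law and which is treated as large. Define the measure
$$\nu(\cdot)=\int_0^\infty\Pr\{b\Theta\in\cdot\}\,\beta b^{-\beta-1}\,db .$$
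Suppose $\ell$ jobs start at times $-u_1<\dots<-u_\ell<0$ with holding vectors $z^1,\dots,z^\ell$. At time $t\ge-u_\ell$, the throughput left for other jobs is
$$g(t)=\mu\big(c-\#\{(i,r):z^i_r>t+u_i\}\big).$$
This is a nondecreasing step function.

**Theorem 2.** *For a threshold policy with $\alpha>\beta$ and stable noncritical $\lambda$,*
$$\lim_{x\to\infty}x^{\Gamma}\Pr\{W>x\}=\lambda^\ell\!\!\int_{u_1>\dots>u_\ell>0}\!\!\nu^{\otimes\ell}\Big\{z:\int_{-u_\ell}^{1}g(t)\,dt<\lambda u_\ell\Big\}\,du, \tag{9}$$
*and this limit is positive and finite.*

*Proof.* Choose $j=j(x)$ so large that $j/x\to\infty$ and $\Pr\{W_j>x\}=\Pr\{W>x\}-o(x^{-\Gamma})$.

*Step 1: exactly $\ell$ jobs matter.* Use the two-mode comparison schedule of Theorem 1, and put $N=\lceil Mx\rceil$. Lemma 2(iii) gives $\Pr\{H_j>N\}\le K_0(Mx)^{-\Gamma}$, with $K_0$ independent of $M$. Now apply Lemma 2(ii) with $\kappa=1/(2M)$. For every small $\varepsilon$, the event $\{W_j>x,\ H_j\le N\}$ implies $\Lambda_j(N,\varepsilon x)\ge h$, up to probability $o(x^{-\Gamma})$.

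Call a job *special* if $D_1>\varepsilon x$. Let $I$ consist of the $\lceil\lambda Ux\rceil$ jobs before $j$, with $U$ large. By (8), partitions with a part above $n_\infty$ contribute $o(x^{-\Gamma})$ in (5). So do partitions with more than $\ell$ parts. All others have exactly $\ell$ parts.

If $I$ has fewer than $\ell$ special jobs, one of the $\ell$ contributing jobs precedes $I$. The corresponding sum in (5) is then $O((Ux)^{1-\beta})$. Also, $I$ has more than $\ell$ special jobs with probability $o(x^{-\Gamma})$. Let $P$ be the probability that $W_j>x$ and $I$ has exactly $\ell$ special jobs. We obtain
$$0\le x^\Gamma\big(\Pr\{W_j>x\}-P\big)\le K_0M^{-\Gamma}+K_{M,\varepsilon}U^{1-\beta}+o(1). \tag{10}$$

*Step 2: the conditional limit.* Fix $u$ and $z$, and give job $j-\lceil\lambda u_ix\rceil$ the holding vector $xz^i$ for each $i$. Let all other jobs be *ordinary*, meaning i.i.d. with the original law. Conditioning those in $I$ not to be special changes probabilities by $o(1)$. Measure time from $a_j$, and measure both time and job counts in units of $x$. Errors below tend to zero in probability.

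Compare with a $c_0$-slot cluster in which the $\ell$ special jobs are replaced by ordinary ones. Its waiting times are tight by Theorem 1. By (1), at the start of job $i$ the remaining holding times are at most
$$\max\{D_1^{i-v}:v\ge0,\ D_1^{i-v}>\lfloor v/c\rfloor\},$$
which is tight by the Borel–Cantelli lemma.

The first $\ell-1$ special jobs need at most $h-1$ slots in total. They can therefore start outside the $c_0$ slots, when their replacements do. The last special job can start once its predecessors have left the $c_0$ slots. By Lemma 1, special job $i$ starts at $-u_i+o(1)$. All ordinary jobs before the last special job leave by $-u_\ell+o(1)$.

It remains to start the $\lambda u_\ell+o(1)$ ordinary jobs between that job and $j$. Their latencies are all $o(1)$. If $\mu(c')>0$, a consecutive run of $v$ of them has saturated makespan $v/\mu(c')+o(1)$ on $c'$ slots, uniformly over runs. This follows from the limit of $T_N/N$ on a finite grid of endpoints, and from monotonicity under deleting jobs. Similarly, if $\mu(c')=0$, every run with finite makespan has $v=o(1)$.

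Suppose $\int_{-u_\ell}^1g<\lambda u_\ell$. Split time at the instants when special tasks end. Consider a piece of length $\Delta$ in which they hold $w$ slots. By Lemma 1, the run of jobs starting in it has saturated makespan at most $\Delta+o(1)$ on $c-w$ slots. So it contains at most $\mu(c-w)\Delta+o(1)$ jobs. Summing over pieces shows that $W_j>x$ with probability tending to 1.

Suppose instead that $\int_{-u_\ell}^1g>\lambda u_\ell$. Put
$$V(t)=\min\Big(\lambda(t+u_\ell),\ \int_{-u_\ell}^tg,\ \lambda u_\ell\Big).$$
This function reaches $\lambda u_\ell$ at some time $t^*<1$. Since $g$ is nondecreasing, $V'\le g$ almost everywhere.

Take a time grid of mesh $\zeta$. The jobs at positions in $(V(t),V(t+\zeta)]$ have arrived by $t+\zeta+o(1)$. They can be run in time at most $\zeta+o(1)$ on the slots then free of special tasks. Running these finitely many groups in turn lets job $j$ start by $t^*+2\zeta+o(1)$. For small $\zeta$, Lemma 1 gives $W_j\le x$ with probability tending to 1.

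Equality between $\int_{-u_\ell}^1g$ and $\lambda u_\ell$ occurs on a null set. Indeed, fix $z$ and the gaps $u_i-u_\ell$. The difference is then piecewise linear in $u_\ell$, with slopes $\mu(c-w)-\lambda\ne0$.

*Step 3: integration.* On $\{z_1>\varepsilon\}$, the measure $\nu$ has finite mass $\varepsilon^{-\beta}\mathbb E[\Theta_1^\beta]$. On that set, $x^\beta\Pr\{D/x\in\cdot\}\to\nu$ in total variation. For large jobs this follows by rescaling $b$, and small jobs contribute $O(x^{\beta-\alpha})$.

By dominated convergence, $x^\Gamma P$ tends to the integral (9) restricted to $u_1<U$ and $z^i_1>\varepsilon$ for all $i$. In (10), let $U\to\infty$, then $\varepsilon\to0$, then $M\to\infty$. This proves (9). Corollary 1 shows that the limit is positive and finite. ∎

## IV. Scheduling only small jobs with redundancy

A policy that reacts to the state of the cluster might do better than (7). We next find how much better it can do.

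Let $\Pi_m$, for $0\le m\le c-k_{\max}$, be the class of all policies that never relaunch and give every job at least $m$ parity tasks. Thus $\Pi_0$ contains every redundancy policy, including those learned in [1]. Let $\Pi_R$ be the class of all policies, with relaunch allowed. For $\Pi_R$ we take $m=0$.

For a class $\Pi$, let $T_N^\Pi(c')$ be the infimum of the expected makespan of $N$ jobs present at time 0 on $c'$ slots. It is infinite if $c'<k_{\max}+m$. It is subadditive in $N$, so
$$\mu_\Pi(c')=\lim_N\frac{N}{T_N^\Pi(c')}=\sup_N\frac{N}{T_N^\Pi(c')}$$
exists. Define stability, noncriticality and $h_\Pi$ from $\mu_\Pi$ as in Sec. II. Put
$$n_\Pi=k_{\max}+m,\qquad\Gamma_\Pi=(\beta-1)\lceil h_\Pi/n_\Pi\rceil .$$
We abbreviate these exponents as $\Gamma_m$ and $\Gamma_R$.

**A bound for every policy:** A large job must hold its slots for at least time $b$, and delaying it also delays all later jobs. No policy can avoid this.

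**Theorem 3.** *For all $\alpha,\beta>1$ and $\lambda>0$, there is a constant $K$ such that every policy in $\Pi$ satisfies, for all large $x$,*
$$\min\big(\Pr\{W>x\},\Pr\{Y>x\}\big)\ge K^{-1}x^{-\Gamma_\Pi}.$$
*Moreover, the slowdown exponent of every policy in $\Pi_0$ is at most*
$$\max_m\ \min\{\alpha(m+1),\ \Gamma_m\}. \tag{11}$$

*Proof.* Write $h=h_\Pi$, and choose $1/\lambda<t_1<t_2<1/\mu_\Pi(c-h)$. We claim that there is $p_0>0$ with the following property for large $N$. Every policy in $\Pi$ that is given $N$ jobs on $c-h$ slots fails, with probability at least $p_0$, to start them all by time $t_2N$.

This is clear if $c-h<n_\Pi$. Otherwise, take over from the policy at time $t_2N$. Let the running tasks finish, after one last relaunch if $\Pi=\Pi_R$. Then run the unstarted jobs one at a time.

Let $L_i$ be $b_i$ times the largest of the $c$ factors available to job $i$ in this final phase. The $L_i$ are i.i.d. with finite mean. The makespan is at most
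$$t_2N+\max_{i\le N}L_i+\mathbf 1\{\text{failure}\}\sum_{i\le N}L_i .$$
The maximum has mean $o(N)$, and the averages $N^{-1}\sum L_i$ are uniformly integrable. A small enough failure probability would thus give $T_N^\Pi(c-h)<N/\mu_\Pi(c-h)$. This is impossible, so the claim holds.

Now let $\ell=\lceil h/n_\Pi\rceil$, $N=\lceil 2x/(t_2-t_1)\rceil$ and $j>2N$. Let $F_j$ be the event that

- $a_j-a_{j-N}\le t_1N$, $a_j-a_{j-2N}\le2t_1N$ and $b_j\le2$; and
- at least $\ell$ of jobs $j-2N,\dots,j-N-1$ have $k=k_{\max}$ and $b>2t_2N$.

Then $\Pr\{F_j\}\asymp x^{-\ell(\beta-1)}$. On $F_j$, these $\ell$ jobs start no later than job $j-N$. Once started, they hold at least $h$ slots until after $a_j+2x$.

Condition on all arrival times, and on all data of the jobs other than $j-N,\dots,j-1$. On $F_j$, the treatment of these $N$ jobs during $[a_{j-N},a_j+2x]$ defines a policy in $\Pi$ on $c-h$ slots. That policy simulates the rest of the cluster from the conditioned data. The interval has length at most $t_2N$, so the claim gives
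$$\Pr\{W_j>2x,\ b_j\le2\}\ge p_0\Pr\{F_j\}. \tag{12}$$
This proves the first assertion.

For (11), let $m$ be the least integer such that jobs with at most $m$ parity tasks have positive upper expected frequency. The factors of such a job are independent of the choice of its width. It therefore has slowdown above $x$ with conditional probability at least $x^{-\alpha(m+1)}$. So the exponent is at most $\alpha(m+1)$.

Next, repeat the argument for (12) with $\Pi=\Pi_m$. Stop the simulation if any of jobs $j-2N,\dots,j-1$ is about to receive fewer than $m$ parity tasks. Then (12) holds after subtracting the probability of this event. For fixed $x$, the average of that probability over $j$ tends to zero, by the choice of $m$. So the exponent is also at most $\Gamma_m$. ∎

**A policy that meets the bound:** The policy below keeps large jobs as narrow as possible. While the queue is short, it may give small jobs any width up to $c_0$. When the queue is long, it switches to a rule with high throughput.

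**Theorem 4.** *Let $\alpha\ge\beta$. Let $\lambda$ be stable for $\Pi_0$ and noncritical for every $\Pi_m$. Among all policies without relaunch:*

*(i) The largest waiting time exponent is $\Gamma_0$. It is attained by a policy that gives no redundancy to jobs with demand above a threshold.*

*(ii) The largest slowdown exponent is (11). For a maximizing $m$, it is attained by a policy that gives every job at least $m$ parity tasks, and gives exactly $m$ to jobs with demand above a threshold.*

*Proof.* Fix $\Pi=\Pi_m$ with $\Gamma_m>0$, and put $h=h_\Pi$ and $c_0=c-h+1$. Since $\mu_\Pi(c_0)>\lambda$, some policy $\pi\in\Pi$ has makespan $T$ with $\mathbb E[T]<q/\lambda$ for some number $q$ of jobs on $c_0$ slots. Use blocks of this size as follows.

- In a light block, give large jobs width $k+m$, and small jobs any width from $k+m$ to $c_0$.
- In a heavy block of small jobs, run $\pi$ on $c_0$ free slots for at most time $t_0$. Then start any remaining jobs greedily with width $k+m$.
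- In a heavy block containing a large job, start all jobs greedily with width $k+m$ once the block opens.

Condition (a) holds. Give each job $c$ factors, of which it uses the first $n$, and let $S_{[t]}$ be the $t$-th largest of the $c$. Condition (c) holds with
$$\hat D_r=b\,S_{[\max(r,m+1)]}\ \mathbf 1\{r\le n_\Pi\text{ or }kb\le d\}.$$

For every block, compute $T$ from that block's own data and independent random bits. Put $Z=T$ if all its jobs are small and $T\le t_0$. Otherwise put $Z=t_0+\sum\hat D_1$, summing over the block. From $t_0$ time units after it opens, an unfinished heavy block always has a running job, so it finishes within $Z$.

As $d\to\infty$ and then $t_0\to\infty$, dominated convergence gives $\mathbb E[Z]\to\mathbb E[T]$. Also, $Z$ has a finite moment of order above one. So (b) holds for suitable $d$ and $t_0$.

In $\hat\Psi(x)$, a part $r\le n_\Pi$ contributes $O(x^{1-\beta}\ln x)$, and a larger part contributes $O(x^{1-r\alpha})$. As in (8), this gives $\hat\Psi(x)\le x^{-\Gamma_m+o(1)}$. By Lemma 2(iii), the waiting time exponent is at least $\Gamma_m$.

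Finally, $Y_j\le W_j+S_{[m+1]}$, so the slowdown exponent is at least $\min\{\alpha(m+1),\Gamma_m\}$. Theorem 3 supplies the matching upper bounds. ∎

The proof of Theorem 3 also shows the price of widening large jobs. Suppose a policy in $\Pi$ gives at least $n$ slots to every sufficiently large job with $k_{\max}$ tasks. Taking $\ell=\lceil h_\Pi/n\rceil$ bounds its exponents by $(\beta-1)\lceil h_\Pi/n\rceil$. So expanding such jobs by a factor $r$ loses a factor $r$ in the best possible exponent, up to rounding, however low the load is. This supports the caution of the learning agent in [1].

## V. Relaunching stragglers

Formula (11) shows a conflict. Each parity task makes a job less likely to straggle, but lets a large job block one more slot. Relaunch avoids the conflict because it needs no additional slot.

**Theorem 5.** *Let $\alpha,\beta>1$, and let $\lambda$ be stable and noncritical for $\Pi_R$. There is a policy, giving no redundancy to jobs with demand above a threshold, for which*
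$$\Pr\{W>x\}\asymp\Pr\{Y>x\}\asymp x^{-\Gamma_R}.$$
*For large $x$, no policy improves either tail by more than a constant factor.*

*Proof.* Use the policy of Theorem 4 with $m=0$ and $\pi\in\Pi_R$. Relaunch every task not controlled by $\pi$ whenever its current run reaches age $2b$. When $\pi$ is stopped at time $t_0$, relaunch its running tasks and apply this rule from then on.

Give each job one array of factors for use by $\pi$ and a second for periodic relaunch. For each of its $c$ potential slots, count the entries of the second array up to the first one that is at most 2. Let $G$ be the largest count. It has an exponential tail and is independent of $b$. Condition (c) holds with
$$\hat D_r=(t_0+2bG)\ \mathbf 1\{r\le k_{\max}\text{ or }kb\le d\}.$$
Conditions (a) and (b) follow as before, using $t_0\Pr\{T>t_0\}\to0$.

In $\hat\Psi(x)$, a part $r\le k_{\max}$ contributes $O(x^{1-\beta})$, and larger parts contribute exponentially little. Thus $\hat\Psi(x)=O(x^{-\Gamma_R})$, and Lemma 2(iii) bounds the tail of $W$. The same bound holds for $Y$, since $Y_j\le W_j+t_0+2G$. Theorem 3 completes the proof. ∎

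**Evaluating the optimum:** We use the restart argument of Luby, Sinclair and Zuckerman [19]. Let
$$\xi=\min_{w>1}\frac{\mathbb E[\min(S,w)]}{\Pr\{S\le w\}}=\min_{w>1}\frac{\alpha-w^{1-\alpha}}{(\alpha-1)(1-w^{-\alpha})}\le\mathbb E[S].$$
For any run of a task, let $wb$ be the age at which it would be stopped if its factor were infinite. This $w$ is independent of the run's actual factor. The run's expected duration is therefore at least $b\xi$ times its probability of finishing.

Summing over runs, every policy spends at least $kb\xi$ on a job in expectation. Periodic relaunch at the minimizing $w$, with no redundancy, spends exactly this. Put $s_R=c-\lambda\mathbb E[k]\mathbb E[b]\xi$. The argument for (3) gives
$$s_R-k_{\max}+1<h_{\Pi_R}\le s_R+1. \tag{13}$$
This determines $\Gamma_R$ to within one step of size $\beta-1$, and exactly when $k_{\max}=1$.

**Redundancy versus relaunch:** Let $\rho_0=\lambda\mathbb E[k]\mathbb E[b]\mathbb E[S]/c$ be the offered load when neither remedy is used.

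**Corollary 2.** *Let $\alpha,\beta>1$ and $0<\rho_0<1$. Whatever the cluster size, every policy without relaunch has slowdown exponent at most $\alpha\,\mathbb E[k]\mathbb E[S]/\rho_0$. If $\lambda$ is stable and noncritical for $\Pi_R$, the best slowdown exponent with relaunch is at least*
$$(\beta-1)\,\frac{c(1-\rho_0)-k_{\max}+1}{k_{\max}} .$$

*Proof.* In $\Pi_m$, each job costs at least $(m+1)b$. Hence $\Gamma_m>0$ requires $\lambda(m+1)\mathbb E[b]\le c$. The first claim now follows from (11). The second follows from Theorem 5, (13) and $s_R\ge c(1-\rho_0)$. ∎

This does not contradict the advantage of redundancy reported in [1], which concerns averages. The relaunch policy there also restarts each task only once, so its slowdown exponent is at most $\alpha$. The policy of Theorem 5 has the optimal tail order and still allows redundancy for small jobs while the queue is short.

## VI. On the limits of the model and the results

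We optimize tail exponents. We do not identify the policy with the smallest finite mean slowdown, and we do not estimate how large $x$ must be for the asymptotics to be accurate.

The optimal policies use a high-throughput rule $\pi$ whose existence follows from the definition of $\mu_\Pi$. We give no efficient way to compute it. The bounds (3) and (13) are explicit, but the exact value of $h$ requires the saturated throughput.

Critical arrival rates are not covered, and the two-server case [7] indicates that they need a different analysis. For redundancy alone with $\alpha<\beta$, Corollary 1 and Theorem 3 apply, but the optimum over history-dependent policies remains open.

The model assumes FIFO starts, interchangeable slots, known job sizes and instant cancellation. It also assumes that straggling factors are independent of the load and of earlier runs. The benefit of relaunch in Theorem 5 depends on this independence.

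## VII. Conclusion

In the heavy-tailed FIFO cluster studied here, long waits at noncritical loads occur when large jobs and stragglers together hold enough slots to overload the rest. Under a threshold policy, a knapsack problem identifies the most likely combination. When $\alpha\ge\beta$, or when repeated relaunch is available, restricting redundancy to small jobs and switching to a high-throughput rule during congestion attains the best waiting time exponent. With repeated relaunch, the same policy also attains the best slowdown exponent, which grows linearly with the spare capacity.
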